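# Short Proofs for the Extremes in the Degrees of Inferability

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner in the sense of Gold [Gol67] reads the values of a recursive function and tries to settle on a program for it. If the learner may also consult an oracle, two extreme things can happen. The oracle may be *trivial*, so that nothing new becomes learnable. Or it may be *omniscient*, so that one learner succeeds on every recursive function.

Fortnow et al. [FGJ+94] study both extremes. Their paper has no single numbered main theorem. We take it to be their whole classification for $EX$ and $BC$, items 1–4 of their Technical Summary. They import two difficult implications, from Slaman and Solovay [SS91] and from Adleman and Blum [AB91]. We prove these as well.

The earlier proofs use considerable machinery. Slaman and Solovay use a finite injury argument; an easier proof is due to Kummer and Stephan [KS96]. The results of [FGJ+94] on finitely many queries rest on a nonspeedup theorem, jump inversion, and domination.

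Here the characterizations are derived directly from the recursion theorem, Post's theorem, and the limit lemma. No priority argument is needed, either in the proofs or through a citation. In particular, Haught's theorem on 1-generic degrees [Hau86] comes out as a corollary.

## 2 Definitions and Notation

### 2.1 Recursion Theory

**Notation 2.1** The letters $\rho,\sigma,\tau$ denote strings of natural numbers, and $\alpha,\beta,\gamma$ denote binary strings. Juxtaposition is concatenation, $\preceq$ is the prefix relation, and $f\upharpoonright n$ consists of the first $n$ values of $f$. The cylinder $[\alpha]\subseteq 2^\omega$ is the set of sequences extending $\alpha$.

**Notation 2.2** $\Phi_e(x)$ is the running time of $\varphi_e(x)$, and is $\infty$ if the computation diverges. For an r.e. set $W$, the finite part enumerated by stage $s$ is $W_s$. Let $K=\{a:\varphi_a(a)\downarrow\}$ and $TOT=\{e:\varphi_e\text{ is total}\}$. Recall that $TOT\equiv_T\emptyset''$ and that its complement is r.e. in $K$. A set $A$ is *high* if $\emptyset''\le_T A'$, and *low* if $A'\le_T K$.

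**Definition 2.3** Let $U_e\subseteq2^\omega$ be the open set generated by the $e$th r.e. set of binary strings, and let $U_{e,s}$ be its clopen approximation at stage $s$. A set $G$ is *1-generic* if it belongs to every $U_e$ in whose closure it lies. We write $\mathcal G(A)$ if $A$ is recursive or $A\equiv_T G\le_T K$ for some 1-generic $G$.

### 2.2 Inductive Inference

**Definition 2.4** A *learner* is a machine $M$ that maps strings to programs. It *$BC$-identifies* $f$ if $M(f\upharpoonright n)$ computes $f$ for almost all $n$. It *$EX$-identifies* $f$ if, in addition, these guesses converge.

$REC$ is the class of total recursive functions. $EX[A]$ consists of the subclasses of $REC$ that are $EX$-identified by a single learner with oracle $A$. For $EX[A*]$ the learner may query only finitely many numbers on each function in the class, and for $EX[A[n]]$ at most $n$. Without an oracle we write $EX$. The notation for $BC$ is analogous.

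**Convention 2.5** Learners halt on every input with every oracle. To arrange this, on input $\sigma$ spend $|\sigma|$ steps simulating the given learner on successive prefixes of $\sigma$, and output the last guess obtained (or a default). This preserves identification and adds no queries.

**Definition 2.6** $M$ *predicts at* $\sigma$ if $\varphi_{M(\sigma)}(|\sigma|)\downarrow$. A program *contradicts* $f$ if on some input it halts with a value different from that of $f$.

The *amalgamation* of finitely many programs runs them in parallel and returns the first answer. It computes $f$ if one of the programs does and none contradicts $f$.

## 3 Technical Summary

**Theorem 3.1** *The following hold, with $A$ arbitrary in parts 1–4.*

1. *$EX[A]=EX$ iff $BC[A]=BC$ iff $\mathcal G(A)$.*

2. (a) *$EX[A*]=EX$ iff $BC[A*]=BC$ iff $A\le_T K$.*

   (b) *If $A\not\le_T K$, then $EX[A[n+1]]\not\subseteq BC[B[n]]$ for all $n$ and $B$.*

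3. (a) *$REC\in EX[A*]$ iff $REC\in BC[A*]$ iff $\emptyset''\le_T A\oplus K$.*

   (b) *$REC\notin BC[A[n]]$ for all $n$.*

4. (a) *$REC\in EX[A]$ iff $A$ is high.*

   (b) *If $A$ is r.e., then $REC\in BC[A]$ iff $A$ is high.*

5. *Some low $A$ has $REC\in BC[A]$. For every $X$, some $A$ has $X\le_T A''$ and $REC\notin BC[A]$.*

By part 2, both query hierarchies collapse when $A\le_T K$ and are strict at every level otherwise. This is Theorem 4.8 of [FGJ+94], together with the strengthening in their Note 4.16.

The main simplifications are these.

| Part | Earlier proof | Proof here |
|---|---|---|
| 1 | Finite injury in [SS91]; for [KS96], see Note 3.3 | Refine two matched partitions, never undoing a step |
| 2 | Team diagonalization and the relativized nonspeedup theorem; a further theorem for arbitrary $B$ | Force one query, then restart |
| 3(a) | Jump inversion, generic oracles, domination, and a theorem of Jockusch | Enumerate $TOT$ directly from $A\oplus K$ |
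| 4(a) | Existence of sparse functions that are hard almost everywhere | Diagonalize against $n+1$ programs with $n+1$ bits |

**Note 3.2** Several ideas are borrowed.

- Playing self-describing functions against eventually zero ones goes back to [BB75]. Letting the oracle choose between them appears in Example 2.26 of [FGJ+94].
- Definition 4.6 is a variant of the $\Sigma_1$-correct approximations of Shore and Haught; see [Hau86] and [SWY20, Section 3].
- Lemmas 4.3 and 4.9 and Theorems 5.4–5.6 are streamlined forms of arguments in [FGJ+94].
- Lemma 5.2 adapts the proof of Martin's domination theorem [Mar66].
- Theorem 5.3 keeps the idea of [AB91] of following hard values by long runs of zeros.

**Note 3.3** I have not been able to consult the text of [KS96]. As I recall it, their proof of part 1 also passes through an approximation property and then relies on Haught's work. I therefore claim no priority for Lemma 4.7, and the comparison with that proof rests on this recollection. The simplification offered for part 1 is chiefly Lemma 4.8.

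Section 4 treats triviality, Section 5 omniscience, and Section 6 teams of learners.

## 4 Which Oracles are Trivial?

One diagonalization serves for both parts of this section.

**Definition 4.1** Write $\hat x=2x+1$. A string or function *mentions* $x$ if it takes the value $\hat x$. A total function $f$ is *self-describing* if $f(0)=2e$ for an index $e$ of $f$. For $D\subseteq\mathbb N$, let $S_D$ consist of

(a) the self-describing functions that mention no element of $D$, and

(b) the eventually zero functions that mention some element of $D$.

Let $S_D^1$ consist of those members of $S_D$ that mention at most one number, possibly repeatedly.

We have $S_D\in EX[D]$. Guess $\lfloor f(0)/2\rfloor$ until an element of $D$ is mentioned. From then on, guess a canonical program for the data followed by zeros. For $S_D^1$ it is enough to ask about the first number mentioned, so this class has a learner that makes at most one query on any input function.

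For a learner $M$ without oracle, define the r.e. relation
$$R(\sigma,x)\iff M\text{ predicts at }\sigma\hat x0^k\text{ for some }k.$$
It holds whenever $M$ $BC$-identifies $\sigma\hat x0^\omega$.

**Lemma 4.2** *Let $Y$ be r.e. Suppose that for each $\sigma$ mentioning only elements of $Y$ there is $x\in Y$ with $R(\sigma,x)$. Then $M$ fails to $BC$-identify some self-describing function that mentions only elements of $Y$.*

**Proof:** Given $e$, start with the one-term string $\sigma_0=(2e)$. Given $\sigma_n$, search for $x\in Y$ and $k$ such that $M$ predicts at $\sigma_n\hat x0^k$. Put $\sigma_{n+1}=\sigma_n\hat x0^kc$, where $c\in\{0,2\}$ differs from the predicted value.

Each $\sigma_n$ mentions only elements of $Y$, so every search ends. Thus $f_e=\bigcup_n\sigma_n$ is total recursive, uniformly in $e$, and $M$ makes infinitely many wrong guesses on it. The recursion theorem gives an $e$ with $\varphi_e=f_e$. ∎

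### 4.1 $EX[A[n]]$, $BC[A[n]]$, $EX[A*]$, and $BC[A*]$

**Lemma 4.3** *If $B\le_T A\oplus K$, then $EX[B*]\subseteq EX[A*]$ and $BC[B*]\subseteq BC[A*]$.*

**Proof:** Compose the given learner with the reduction and apply Convention 2.5. The resulting learner makes finitely many queries to $A\oplus K$ on each $f$ in the class. On $f\upharpoonright s$, run it with $A\oplus K_s$ instead.

For large $s$ all those queries are answered correctly, so the computation is unchanged. The finitely many earlier computations halt, so they add only finitely many queries. ∎

**Lemma 4.4** *If $S_D^1\in BC$, then $D$ is $\Pi_2$.*

**Proof:** Let $M$ identify $S_D^1$. We claim that
$$x\in D\iff R(\sigma,x)\text{ for every }\sigma\text{ that mentions no number other than }x.$$
If $x\in D$, then $\sigma\hat x0^\omega\in S_D^1$ for each such $\sigma$, so the right side holds. If the right side holds and $x\notin D$, then Lemma 4.2 with $Y=\{x\}$ gives a member of $S_D^1$ on which $M$ fails, a contradiction. ∎

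**Theorem 4.5** *If $A\le_T K$, then $EX[A*]=EX$ and $BC[A*]=BC$. Otherwise $EX[A[n+1]]\not\subseteq BC[B[n]]$ for all $n$ and $B$.*

**Proof:** The first assertion follows from Lemma 4.3. Suppose $A\not\le_T K$. By Post's theorem some $D\in\{A,\overline A\}$ is not $\Pi_2$. Then $S=S_D^1$ is not in $BC$.

Call $\rho$ a *$k$-header* if it contains exactly $k$ zeros and is either empty or ends in $0$. Let
$$T_n=\{\rho(f+1): f\in S,\ \rho\text{ is a }k\text{-header},\ k\le n\},$$
where $1$ is added to each value of $f$.

To learn $T_n$, restart the one-query learner for $S$ after each zero. Feed it the subsequent data minus $1$, and translate its guesses by adding $1$ and prefixing the header. There are at most $n+1$ runs, so $T_n\in EX[A[n+1]]$.

Now let $M^B$ $BC$-identify $T_n$. Suppose that $k\le n$ and that $M^B$ has queried at least $k$ numbers while reading a $k$-header $\rho$. Then it queries a new number on $\rho(f+1)$ for some $f\in S$. Otherwise a finite table could replace $B$ on all these functions, and translating the guesses back would put $S$ in $BC$.

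Cut $\rho(f+1)$ off after the new query and append $0$. This gives a $(k+1)$-header on which at least $k+1$ numbers are queried. Starting from the empty header and repeating, we reach at $k=n$ a member of $T_n$ that costs at least $n+1$ queries. ∎

This proves part 2 of Theorem 3.1. Part 3(b) follows too, since $T_n\subseteq REC$ and $B$ was arbitrary.

### 4.2 $EX[A]$ and $BC[A]$

**Definition 4.6** An *envelope* of $A$ is an r.e. set $V$ of binary strings such that $V$ contains every prefix of $A$, and every infinite r.e. subset of $V$ contains some prefix of $A$.

**Lemma 4.7** *If $EX[A]\subseteq BC$, then $A$ has an envelope.*

**Proof:** Identify binary strings with their codes, and let $D$ be the set of prefixes of $A$. Since $S_D\in EX[A]$, some $M$ without oracle $BC$-identifies $S_D$. List $\mathbb N^*$ effectively as $\tau_0,\tau_1,\ldots$ and put
$$V=\{\alpha: R(\tau_i,\alpha)\text{ for all }i\le|\alpha|\}.$$
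This set is r.e. It contains $D$, because $\tau_i\hat\alpha0^\omega\in S_D$ whenever $\alpha\in D$.

An infinite r.e. set $Y\subseteq V$ contains arbitrarily long strings, so it satisfies the hypothesis of Lemma 4.2. The resulting self-describing function is not identified by $M$, and so lies outside $S_D$. It must therefore mention an element of $D$. Hence $Y\cap D\ne\emptyset$. ∎

**Lemma 4.8** *If $A$ has an envelope $V$, then $\mathcal G(A)$.*

**Proof:** By Definition 4.6, a string is a prefix of $A$ iff it has infinitely many extensions in $V$. This condition is $\Pi_2$. Both "$x\in A$" and "$x\notin A$" are finite disjunctions of such conditions, so $A\le_T K$.

Assume that $A$ is not recursive. Then every prefix of $A$ has an extension in $V$ that is not a prefix of $A$, since otherwise enumerating its extensions in $V$ would compute $A$. Choose such an extension, pass to the prefix of $A$ of the same length, and repeat. This shows:

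> **(1)** Every prefix of $A$ has infinitely many pairwise incomparable extensions in $V$.

We refine two finite partitions of $2^\omega$, keeping their parts matched. A *cell* is a matched pair $(C,E)$ of nonempty clopen sets, its *left* and *right sides*, together with a depth. A cell is *current* at stage $s$ if it was created before that stage and was not split before that stage.

CONSTRUCTION

Start with $(2^\omega,2^\omega)$, of depth $0$. At stage $s$, inspect each current cell $(C,E)$, of depth $n$ say. Check whether $V_s$ contains pairwise incomparable strings $\alpha_0,\ldots,\alpha_{n+1}$ of length greater than $n$ whose cylinders lie in $C$.

If so, choose pairwise incomparable strings $\gamma_0,\ldots,\gamma_{n+1}$ of length greater than $n$ whose cylinders lie in $E$, such that for each $e\le n$,
$$E\cap U_{e,s}\neq\emptyset\ \Longrightarrow\ [\gamma_e]\subseteq U_{e,s}.$$
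Such strings exist: pick distinct points in the required nonempty clopen sets and take long enough prefixes. The conditions are decidable, so a search finds them.

Split $(C,E)$ into $n+2$ cells of depth $n+1$. These are the *small* cells $([\alpha_e],[\gamma_e])$ for $e\le n$, and the remainder
$$\Big(C-\bigcup_{e\le n}[\alpha_e],\ \ E-\bigcup_{e\le n}[\gamma_e]\Big).$$
Give them the *witnesses* $\alpha_0,\ldots,\alpha_{n+1}$, respectively. The left side of each new cell contains the cylinder of its witness.

END OF CONSTRUCTION

Call a cell *true* if its left side contains $A$. By (1), every true cell is eventually split. So there is exactly one true cell $(C_n,E_n)$ of each depth $n$. The verification uses one fact three times:

> **(2)** Every infinite r.e. set of cells contains infinitely many true cells.

Indeed, there are finitely many cells of each depth, so the witnesses of the given cells have unbounded length. They form an infinite r.e. subset of $V$. One of them is thus a prefix of $A$, and its cell is true. The same applies after any finite number of cells are removed.

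*A set $G\equiv_T A$.* The small cells form an infinite r.e. set, so by (2) infinitely many true cells are small. Hence the nested sets $C_n$ shrink to $A$, and the nested sets $E_n$ shrink to a single point $G$.

Each of $A$ and $G$ computes the sequence of true cells: wait for the next split, and follow the part containing the oracle. The small cells in this sequence give arbitrarily long prefixes of both sets. So $G\equiv_T A$.

*$G$ is 1-generic.* Let $G$ lie in the closure of $U_e$. Call a cell *ready* if, at some stage $s$, it is current and its right side meets $U_{e,s}$. The ready cells form an r.e. set.

This set is infinite. For any $n$, the neighbourhood $E_n$ of $G$ meets $U_{e,s}$ for all large $s$. For large $s$ it is also a union of right sides of current cells of depth at least $n$, and one of those cells is ready.

By (2), infinitely many ready cells are true, and these are eventually split. Each of them of depth at least $e$ produces a cell whose right side lies in some $U_{e,s}$. The cells with this last property therefore form an infinite r.e. set. By (2) one of them is true, so $G\in U_e$. ∎

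**Lemma 4.9** *If $G$ is 1-generic, then $EX[G]=EX[G*]$ and $BC[G]=BC[G*]$.*

**Proof:** Let $M^G$ identify a recursive $f$. The set
$$P_n=\{M^X(f\upharpoonright m): X\in[G\upharpoonright n],\ m\ge n\}$$
can be enumerated uniformly from $f$ and $G\upharpoonright n$, and it contains an index of $f$. In the $EX$ case, call $n$ *refuted* if $P_n$ has two elements. In the $BC$ case, call $n$ *refuted* if some program in $P_n$ contradicts $f$. Every refutation is eventually observed.

Some $n$ is not refuted. Choose $m_0$ from which on the guesses of $M^G$ on $f$ are correct and, in the $EX$ case, equal to one index $i$. Let $U$ be the set of $X$ such that some $M^X(f\upharpoonright m)$ with $m\ge m_0$ differs from $i$ (for $EX$) or contradicts $f$ (for $BC$). Since $f$ is recursive, $U$ is one of the $U_e$. Since $G\notin U$, genericity gives $n\ge m_0$ with $[G\upharpoonright n]\cap U=\emptyset$. This $n$ is not refuted.

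The new learner starts with $n=0$ and increases $n$ whenever it sees a refutation. It outputs the first element of $P_n$ (for $EX$) or the amalgamation of the elements enumerated so far (for $BC$). It settles on an unrefuted $n$, so it identifies $f$ and reads only $G\upharpoonright n$. ∎

**Theorem 4.10** *$EX[A]=EX$ iff $BC[A]=BC$ iff $\mathcal G(A)$.*

**Proof:** Either equality gives $EX[A]\subseteq BC$, and hence $\mathcal G(A)$ by Lemmas 4.7 and 4.8.

Conversely, recursive oracles are trivial. If $A\equiv_T G\le_T K$ with $G$ 1-generic, then Lemmas 4.9 and 4.3 give $EX[A]=EX[G]=EX[G*]=EX$, and likewise for $BC$. ∎

**Corollary 4.11** ([Hau86]) *If $G\le_T K$ is 1-generic, every nonrecursive $A\le_T G$ has 1-generic degree.*

**Proof:** $EX[A]\subseteq EX[G]=EX$, so Theorem 4.10 applies. ∎

## 5 Which Oracles are Omniscient?

To test whether $\varphi_e$ is total, we build a function whose $n$th piece is completed when $\varphi_e(n)$ halts. If $\varphi_e$ is total, an omniscient learner must succeed on this function, and its success certifies totality.

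### 5.1 $EX[A*]$ and $BC[A*]$

**Theorem 5.1** *$REC\in EX[A*]$ iff $REC\in BC[A*]$ iff $\emptyset''\le_T A\oplus K$.*

**Proof:** With oracle $TOT$, a learner can guess the least total program consistent with the data. It never asks about a program beyond the least index of the input function. So $REC\in EX[TOT*]$. If $\emptyset''\le_T A\oplus K$, then Lemma 4.3 gives $REC\in EX[A*]\subseteq BC[A*]$.

Now let $M^A$ witness $REC\in BC[A*]$. Write $M^\alpha$ for $M$ run with the finite oracle $\alpha$. Call $\tau$ *bad for* $\alpha$ if it has a proper prefix $\sigma$ with $|\sigma|\ge|\alpha|$ such that

- $M^\alpha(\sigma)$ queries a number $\ge|\alpha|$, or
- $M^\alpha(\sigma)$ is a program that halts on $|\sigma|$ with a value other than $\tau(|\sigma|)$.

This relation is r.e. and has two properties.

**(i)** *If $\alpha\preceq A$, every string $\rho$ has an extension bad for $\alpha$.* Since $M^A$ identifies $\rho0^\omega$, it predicts $0$ at some $\sigma=\rho0^k$ with $|\sigma|\ge|\alpha|$. Then $\sigma1$ is bad for $\alpha$.

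**(ii)** *For each recursive $f$ there is $\alpha\preceq A$ such that no prefix of $f$ is bad for any $\beta\succeq\alpha$.* Take $|\alpha|$ beyond all the queries of $M^A$ on $f$ and beyond the position of its last wrong guess.

Given $e$, build a string by the following procedure, which uses no oracle.

CONSTRUCTION

Start in round $0$ with the empty string. In round $n$, run $\varphi_e(n)$. While it runs, search for an untreated $\beta\in\{0,1\}^n$ and an extension of the current string that is bad for $\beta$. On finding them, move to that extension, declare $\beta$ *treated*, and search again. When $\varphi_e(n)$ halts, append $0$ and begin round $n+1$.

END OF CONSTRUCTION

We claim that $\varphi_e$ is total iff some $\alpha\preceq A$ satisfies
$$\varphi_e(x)\downarrow\text{ for all }x<|\alpha|,\quad\text{and no }\beta\succeq\alpha\text{ is ever treated.}\tag{3}$$

If $\varphi_e$ is total, the construction produces a recursive function, and (ii) supplies $\alpha$.

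Otherwise, let $n$ be least with $\varphi_e(n)\uparrow$. Round $n$ lasts forever, and the string changes at most $2^n$ times during it. By (i), applied to its final value, $A\upharpoonright n$ is treated. Any $\alpha\preceq A$ satisfying the first half of (3) has length at most $n$, and so violates the second half.

Condition (3) is decidable in $K$, so $TOT$ is r.e. in $A\oplus K$. Its complement is r.e. in $K$. Hence $TOT\le_T A\oplus K$. ∎

### 5.2 $EX[A]$ and $BC[A]$

**Lemma 5.2** *Let $u$ be partial $A$-recursive, with $u(e,n)$ defined whenever $\varphi_e(x)\downarrow$ for all $x<n$. Suppose that for each total $\varphi_e$ we have $\Phi_e(n)<u(e,n)$ for almost all $n$. Then $A$ is high.*

**Proof:** We claim that $\varphi_e$ is total iff some $m$ satisfies
$$\varphi_e(x)\downarrow\text{ for all }x<m,\quad\text{and no }n\ge m\text{ has }u(e,n)\downarrow\ \le\Phi_e(n).$$
If $\varphi_e$ is total, any large $m$ works. If not, its first point of divergence defeats every $m$. The displayed condition is decidable in $A'$, so both $TOT$ and its complement are r.e. in $A'$. ∎

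**Theorem 5.3** *$REC\in EX[A]$ iff $A$ is high.*

**Proof:** If $A$ is high, the limit lemma gives an $A$-recursive approximation to $TOT$. On $f\upharpoonright s$, guess the least $e\le s$, if any, that currently appears total and does not contradict the data within $s$ steps. The guesses converge to the least index of $f$.

Conversely, let $M^A$ $EX$-identify $REC$. Say that a program *produces $\sigma$ in time $t$* if it outputs $\sigma(x)$ within $t$ steps for each $x<|\sigma|$. Let $g(\sigma)$ be the least $t$ such that
$$M^A(\sigma0^r)\ne M^A(\sigma)\text{ for some }r\le t,\quad\text{or}\quad M^A(\sigma)\text{ produces }\sigma\text{ in time }t.\tag{4}$$
Since $M^A$ identifies $\sigma0^\omega$, the function $g$ is total and $A$-recursive.

Given $e$, let $\rho_0$ be empty. If $\rho_n$ is defined and $t=\Phi_e(n)$ is finite, put
$$\sigma_n=\rho_nc_0\cdots c_n,\qquad \rho_{n+1}=\sigma_n0^t,$$
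where $c_i=1$ if $\varphi_i(|\rho_n|+i)$ outputs $0$ within $t$ steps, and $c_i=0$ otherwise. No program $i\le n$ produces $\sigma_n$ in time $t$.

Let $u(e,n)$ be the maximum of $g$ over the binary strings of length $|\rho_n|+n+1$. It is defined once $\varphi_e(0),\ldots,\varphi_e(n-1)$ have halted.

If $\varphi_e$ is total, then $\bigcup_n\rho_n$ is recursive, and $M^A$ converges on it to some $i$. Take any $n\ge i$ such that convergence has occurred by $\sigma_n$. Both alternatives in (4) fail for $\sigma=\sigma_n$ and all $t\le\Phi_e(n)$. So $\Phi_e(n)<g(\sigma_n)\le u(e,n)$, and Lemma 5.2 applies. ∎

**Theorem 5.4** *If $A$ is r.e., then $REC\in BC[A]$ iff $A$ is high.*

**Proof:** One direction follows from Theorem 5.3. For the other, let $M^A$ $BC$-identify $REC$. Say that the number $\langle k,r\rangle$ *works for* $(X,\rho)$ if the program $M^X(\rho0^k)$ halts on $|\rho|+k$ within $r$ steps.

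Given $e$, let $\rho_0$ be empty. If $\rho_n$ is defined and $t=\Phi_e(n)$ is finite, take the least $\langle k,r\rangle\le t$ that works for $(A_t,\rho_n)$. Put $\rho_{n+1}=\rho_n0^kc$, where $c$ differs from the predicted value. If there is no such number, put $\rho_{n+1}=\rho_n0$.

Since $M^A$ identifies $\rho_n0^\omega$, there is a least $p$ that works for $(A,\rho_n)$. Using $A$, find $p$ and then a stage $u(e,n)\ge p$ by which the enumeration of $A$ has settled on everything queried in testing $0,\ldots,p$.

Let $\varphi_e$ be total. Whenever $\Phi_e(n)\ge u(e,n)$, the construction selects $p$ and makes a new guess of $M^A$ wrong on the recursive function $\bigcup_n\rho_n$. This happens only finitely often, so Lemma 5.2 applies. ∎

### 5.3 Two Examples for $BC[A]$

These examples show that Theorem 5.4 does not extend to arbitrary oracles, and that a large double jump is not sufficient. As in [FGJ+94], we obtain the oracles from two standard theorems (see [Soa87]), which are used nowhere else.

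- *Low basis theorem, for separating sets.* Any two disjoint r.e. sets are separated by a low set.
- *Friedberg inversion.* If $B'\le_T Z$, there is a 1-generic $H$ with $(H\oplus B)'\equiv_T H\oplus B'\equiv_T Z$.

**Theorem 5.5** *Some low $A$ has $REC\in BC[A]$.*

**Proof:** Let $\psi_{j,a}$ be the restriction of $\varphi_j$ to those $x$ with $x+\Phi_j(x)<\Phi_a(a)$. If $a\notin K$, it equals $\varphi_j$. If $a\in K$, it is finite and its table can be computed.

For a partial function $h$, call $(j,a)$ *safe* if $a\in K$ and $\psi_{j,a}\subseteq h$. Call it *unsafe* if $\psi_{j,a}$ and $h$ converge to different values somewhere. The triples $(i,j,a)$ with $(j,a)$ safe for $\varphi_i$, and those with $(j,a)$ unsafe for $\varphi_i$, form disjoint r.e. sets. Let $A$ be a low set containing the first and missing the second.

Say that $i$ *fits* $f$ if the set $A^{[i]}=\{(j,a):(i,j,a)\in A\}$ contains all pairs safe for $f$ and no unsafe ones. Every index of $f$ fits, and failure to fit is eventually observed from $A$ and $f$. So a learner can converge to the least $i$ that fits.

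On $f\upharpoonright s$, using its current $i$, the learner amalgamates the $\psi_{j,a}$ with $j,a\le s$ and $(j,a)\in A^{[i]}$. Once $i$ has settled, none of these contradicts $f$.

Fix an index $j$ of $f$. The $A$-recursive set $\{a:(j,a)\in A^{[i]}\}$ contains $K$, and it differs from $K$ because $A$ is low. So it contains some $a\notin K$. Almost all the amalgamations include $\psi_{j,a}=f$, and hence compute $f$. ∎

**Theorem 5.6** *For every $X$, some $G$ has $X\le_T G''$ and $REC\notin BC[G]$.*

**Proof:** Inversion over $K$ gives $Y\ge_T K$ with $Y'\equiv_T Y\oplus\emptyset''\equiv_T X\oplus\emptyset''$. In particular $\emptyset''\not\le_T Y$. Inversion over $\emptyset$ gives a 1-generic $G$ with $G'\equiv_T G\oplus K\equiv_T Y$. Then $X\le_T G''$, while $REC\notin BC[G*]=BC[G]$ by Theorem 5.1 and Lemma 4.9. ∎

This completes the proof of Theorem 3.1.

## 6 Teams of Learners

For $1\le a\le b$, a class is in $[a,b]EX$ if there are $b$ learners such that each function in the class is $EX$-identified by at least $a$ of them. The other team classes are defined in the same way.

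The proofs above extend to teams after a minimal choice. The devices of discarding a member and of counting convergent members come from Section 6.1 of [FGJ+94].

**Theorem 6.1** *Parts 1, 2(a), 3(a), and 4(a) of Theorem 3.1 hold for $[a,b]EX$ and $[a,b]BC$ in place of $EX$ and $BC$.*

**Proof:** The conditions on $A$ are sufficient: remove the oracle from each member for triviality, and use $b$ copies of one learner for omniscience. We prove necessity.

*Parts 1 and 2(a).* Let $I$ be $EX[A]$ or $EX[A*]$, respectively. Triviality gives $I\subseteq[1,b]BC$. Take the least $b$ with this property, and a class $T\in I$ that no $b-1$ learners without oracle $BC$-identify. For $b=1$, take $T=\{0^\omega\}$.

Replace the functions in Definition 4.1(b) by those of the form $\sigma\hat x(2h)$ with $x\in D$ and $h\in T$. For $D\le_T A$ we still have $S_D\in EX[A]$, respectively $S_D^1\in EX[A*]$. Indeed, if the last number mentioned is in $D$, run the learner for $T$ on the halved data after that mention and translate its guess. Otherwise guess $\lfloor f(0)/2\rfloor$.

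Fix a team of $b$ learners without oracle for this class. Let $R(\sigma,x)$ say that each member predicts at some extension of $\sigma\hat x$ by even numbers. This r.e. relation holds whenever the class contains $\sigma\hat x(2h)$ for all $h\in T$. Otherwise one member identifies none of these functions, and the other $b-1$ give a team for $T$.

Lemma 4.2 holds for the team, by diagonalizing against its members in rotation. These are the only properties of $R$ used in Lemmas 4.4 and 4.7. So we obtain $\mathcal G(A)$, respectively $A\le_T K$, as before.

*Part 3(a).* Take the least $b$ with $REC\in[1,b]BC[A*]$. Every member identifies some recursive extension of each $\rho$. Otherwise the remaining members would identify $\rho f$ for all recursive $f$, giving a smaller team for $REC$.

Using that extension in place of $\rho0^\omega$, and contradicting the predicted value, we get property (i) of Theorem 5.1 for every member. For each recursive $f$, property (ii) holds for some member.

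In round $n$, treat pairs $(j,\beta)$, where $j$ names a member and $|\beta|=n$. Then $\varphi_e$ is total iff there are $j$ and $\alpha\preceq A$ satisfying (3) for member $j$, because an endless round $n$ treats every pair $(j,A\upharpoonright n)$. Hence $TOT\le_T A\oplus K$.

*Part 4(a).* Among all finite teams with oracle $A$ that $EX$-identify the recursive binary functions, choose one that minimizes $k$, the largest number of members converging on any one such function.

For binary $\sigma$, let $g(\sigma)$ be the least $t$ such that every set of $k$ members contains one satisfying (4). This $t$ exists. If $k$ members never change their guesses after $\sigma$ along $\sigma0^\omega$, they are the only members that converge, so one of them is correct.

Modify the construction of Theorem 5.3 by putting $\rho_{n+1}=\sigma_n0^tX(n)$, where $X$ is a binary sequence. The lengths and all the other bits are independent of $X$, so $u$ can be defined as before.

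Fix a total $\varphi_e$, and let $f_X$ be the resulting function. On $X\upharpoonright m$, run each member on $f_X\upharpoonright m$. Translate its guess injectively into a program that reads off the positions holding $X$. This is again a team for the recursive binary functions, and a member converges on $X$ iff its original converges on $f_X$.

By minimality, $k$ members converge on $f_X$ for some recursive $X$. For large $n$ they have all converged by $\sigma_n$ to programs $\le n$. So $\Phi_e(n)<g(\sigma_n)\le u(e,n)$, and Lemma 5.2 applies. ∎

## 7 Conclusions and Open Problems

The necessary conditions for triviality come from one diagonalization and one refinement of partitions. Those for omniscience come from enumerating $TOT$ directly. Section 4.2 also shows that $A$ is trivial exactly when it has an envelope.

We have not revisited the variations in [FGJ+94] on anomalies, bounded mind changes, and total guesses. Their question of exactly which oracles satisfy $REC\in BC[A]$ is not settled here.
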